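# Every Zonotope in General Position Is Hard: Optimizing Shallow ReLU Networks on Prescribed Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The activation patterns of a shallow ReLU network are the vertices of a zonotope that depends on the training inputs but not on their labels. Existing NP-hardness proofs design the inputs, and hence the zonotope, to encode a hard problem. We ask whether some zonotope in general position makes underparameterized training easy for all labels, and we show that essentially none does. Given *arbitrary* inputs $x_1,\dots,x_N\in\mathbb Q^d$ in general position, we encode Partition in the labels alone. In high dimension the reduction is deterministic, covers every width $2\le m\le N/(d+1)-3$, and allows a trained second layer. For positive output weights, a randomized reduction extends this to all dimensions whenever the number of parameters lies between $N^\epsilon$ and $N-N^\epsilon$. Thus Gaussian inputs, random perturbation, and unlimited preprocessing of the zonotope all fail to make exact training tractable. The upper limit on the width is optimal up to a factor of $1+1/d$ and an additive constant.

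## 1 Introduction

Fitting a neural network is NP-hard in the worst case, yet it is done routinely. A common explanation is that hard instances do not resemble real data. The known reductions for shallow ReLU networks arrange the inputs in rigid configurations (Goel et al., 2021; Froese and Hertrich, 2023). One might hope that the difficulty disappears for inputs that are random or otherwise well behaved.

Matena and Raffel (2022) give this hope a geometric form. They describe the exact algorithm of Arora et al. (2018) as a search over the vertices of a zonotope generated by the inputs, and they propose relating the zonotope's properties to the difficulty of the search. The first property they examine is general position. They perturb a set cover reduction to argue that *some* datasets in general position are hard.

In this paper we reverse the quantifier. Suppose that the inputs are prescribed, as favorably as we like, and only the labels vary. **Is there any zonotope in general position on which training is easy?**

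There is reason to expect one. Real phase retrieval also involves a search over sign patterns and is NP-hard. Yet with $O(d)$ Gaussian measurement vectors, a convex program recovers every signal (Candès and Li, 2014). We show that nothing similar happens for ReLU networks, even with two hidden units.

Our contributions are the following.

- We reduce Partition on $d-1$ numbers to exact fitting on any inputs in general position, at any width $2\le m\le N/(d+1)-3$ (Theorem 1).
- We give a second reduction that draws its hardness from the width (Theorem 2). Together, the two show that sums of ReLUs are hard to fit on every zonotope in general position, whatever the dimension (Theorem 3).
- We exhibit inputs in general position on which fitting is easy for all $m\ge\lceil N/d\rceil+2$, so the range of widths cannot be substantially enlarged (Theorem 4).

To our knowledge, these are the first NP-hardness results for ReLU training in which the reduction has no control over the inputs.

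## 2 Empirical Risk Minimization with Prescribed Inputs

Write $\phi(z)=\max\{z,0\}$ and $D=d+1$. A shallow network of width $m$ computes

$$f=\sum_{j=1}^m v_j\,\phi(w_j),$$

where each $w_j$ is an affine function on $\mathbb R^d$. Its first layer has $mD$ parameters. The output weights $v_j$ are fixed unless stated otherwise, and a fixed output bias can be subtracted from the labels. When all $v_j=1$, we call $f$ a *sum of $m$ ReLUs*.

The inputs $X=(x_1,\dots,x_N)$ are rational, with $N>D$. They are in *general position* if any $D$ of them are affinely independent. A network *fits* labels $y\in\mathbb Q^N$ if $f(x_i)=y_i$ for all $i$.

The attainable label vectors form a finite union of polyhedral cones, so a fit exists exactly when the optimal squared loss is zero. Hardness of fitting therefore rules out approximating the optimal loss within any factor.

Three regimes are easy on all inputs in general position. For $m=1$, fitting is a linear program. For bounded $md$, the $N^{O(md)}$ search of Arora et al. (2018) is polynomial. With $2\lceil N/D\rceil$ units, half of each sign, all labels can be fit efficiently (Matena and Raffel, 2022). We study the widths in between.

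We reduce from the NP-complete Partition problem (Karp, 1972). Given positive integers $b_1,\dots,b_n$, it asks whether $\sum_i\sigma_ib_i=0$ for some $\sigma\in\{\pm1\}^n$.

## 3 The Span of a Zonotope Vertex

The activation pattern of unit $j$ is the vector $a_j\in\{0,1\}^N$ marking the examples with $w_j(x_i)>0$. These patterns index the vertices of the zonotope $\mathcal Z$ generated by the vectors $(x_i,1)$. A network selects a vertex $A=(a_1,\dots,a_m)$ of $\mathcal Z^m$.

**Counting dimensions.** Identify an affine function with its vector of values on $X$, and let $\mathcal L\subseteq\mathbb R^N$ be the resulting $D$-dimensional space. Products of vectors are coordinatewise, and $a\mathcal L=\{aw:w\in\mathcal L\}$. Define the *span* of a vertex by

$$V_A=\mathcal L+\sum_{j=1}^m a_j\mathcal L,\qquad \dim V_A\le(m+1)D.\tag{1}$$

It contains the outputs of every network with pattern $A$, for any output weights and with any affine function added.

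**Generic labels.** A reduction usually rules out unintended solutions by placing examples where those solutions would fail. We cannot place examples, so we use (1). We take the labels to be a sufficiently generic point of an affine family. The span of any vertex that fits them must then contain the whole family. If the family uses up most of the available dimensions, little freedom remains in choosing the vertex.

## 4 ReLU Optimization on a Prescribed Zonotope

### 4.1 NP-Hardness

#### 4.1.1 Hardness from the Dimension

Consider two units with sum $\ell=w_1+w_2$ and difference $h=w_1-w_2$. Where both are active, their output is $\ell$. Where exactly one is active, it is

$$\phi(w_1)+\phi(w_2)=\tfrac12(\ell+|h|).\tag{2}$$

Thus the labels reveal $|h|$ only on the examples where the two patterns disagree. However large $N$ is, we can arrange for there to be exactly $D+1$ of these.

**Theorem 1.** *There is a deterministic polynomial-time algorithm with the following behavior. It receives inputs $X$ in general position with $d\ge2$, a width $2\le m\le N/D-3$, nonzero output weights $v$ of which two have the same sign, and a Partition instance with $d-1$ numbers. It returns labels $y$ such that:*

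1. *If the instance is solvable, a network with output weights $v$ fits $y$.*
2. *Otherwise, no function $w_0+\sum_{j=1}^m v'_j\phi(w_j)$ fits $y$, for any real $v'_j$ and affine $w_0,\dots,w_m$.*

*Proof sketch.* We rotate a hyperplane about $d-1$ examples on the boundary of the convex hull. Two units are placed near positions of this hyperplane that are three examples apart. At each of the $d-1$ pivot examples, either unit may be the active one. The resulting signs of $h$ must satisfy one linear equation, which encodes Partition. The other $m-2$ units each fit $D$ generic labels. A dimension count shows that every vertex fitting the labels yields a solution. The full proof is in Appendix B.

The sign condition is automatic for $m\ge3$. The second conclusion covers trained output weights, a trained output bias, and a skip connection.

#### 4.1.2 Hardness from the Width

When $d$ is small, Theorem 1 encodes few numbers. We then use the identity

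$$\phi(\pm w)=\tfrac12|w|\pm\tfrac12w.\tag{3}$$

Reversing a unit changes the network only by an affine function. Once the hyperplanes are known, choosing their orientations is a signed sum problem. The difficulty is to show that the labels determine the hyperplanes on arbitrary inputs. General position does not prevent different networks from agreeing on exponentially many examples. For instance, all the inputs could satisfy $\|x\|_1=1$.

**Theorem 2.** *There is a randomized polynomial-time algorithm with the following behavior. It receives inputs $X$ in general position, a width $m$, and a Partition instance with $n$ numbers, where*

$$\min\{mD,\;N-mD\}\ge(2nD)^{21}.$$

*It returns labels $y$. If the instance is solvable, a sum of $m$ ReLUs fits $y$. The converse holds on an event of probability at least $1-4^{-n}$ that does not depend on $b_1,\dots,b_n$.*

*Proof sketch.* We place nearly parallel hyperplanes at random positions and divide them into $n$ large groups, one for each number. By (1), the patterns of any fitting network are constant between consecutive hyperplanes, up to linear combinations of a few exceptional patterns. A few patterns cannot anticipate many random positions. Separating the scales of the weights then identifies one unit in each group. This exhausts the remaining dimensions and identifies all the other units. The full proof is in Appendix C.

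#### 4.1.3 Hardness in Every Dimension

The two reductions have overlapping ranges. Combining them leaves only numerical conditions on $N$, $d$ and $m$.

**Theorem 3.** *Let $(X_n,m_n)_{n\ge1}$ be any sequence of inputs in general position and widths, with bit length polynomial in $n$, whose $n$-th member satisfies*

$$2\le m\le N/D-3\qquad\text{and}\qquad\min\{mD,\;N-mD\}\ge n.$$

*Consider deciding, from $n$ and $y$, whether a sum of $m_n$ ReLUs fits $y$ on $X_n$. This problem has no polynomial-size circuits unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. If the sequence is computable in time polynomial in $n$, the problem is NP-hard under randomized reductions.*

*Proof.* Given a Partition instance with $n$ numbers, use the member with index $(3n)^{42}$.

If $d\ge n+3$, put $k=d-2-n$. Multiply the numbers by $2d$, and append $k$ ones and the number $k$. The appended numbers can be balanced and total less than $2d$, so solvability is unchanged. There are now $d-1$ numbers, and Theorem 1 applies.

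Otherwise $D\le4n$, so $(2nD)^{21}\le(3n)^{42}$ and Theorem 2 applies. For the statement about circuits, hardwire the member of the sequence and a successful outcome of the random choices. ∎

### 4.2 Polynomial Time Optimization Beyond the Parameter Count

Theorem 1 stops near the width $N/D$ at which parameters and examples are equal in number. A result for all inputs cannot go much further.

**Theorem 4.** *For every $d\ge2$ and $N>D$, there are $N$ inputs in general position, of polynomial bit length, on which fitting is solvable in polynomial time for all $m\ge\lceil N/d\rceil+2$ and all nonzero output weights.*

The examples are divided among facets of their convex hull, and one unit fits each facet. See Appendix D.

### 4.3 Relevance to Realistic Data

Gaussian inputs are in general position with high probability, even after rounding to polynomially many bits. So is a Gaussian perturbation of any dataset. Our theorems apply to every such draw. The circuit bound in Theorem 3 also allows unlimited preprocessing of the zonotope, provided that its result has polynomial size.

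Our labels depend on the inputs and use polynomially many bits. The results therefore do not conflict with algorithms that recover a network chosen independently of Gaussian inputs (Bakshi et al., 2019). Nor do they rule out training to a small additive error. They show that a guarantee of exact training in these regimes needs an assumption involving the labels.

## 5 Related Work

Minimizing the loss of one ReLU is NP-hard (Dey et al., 2020; Goel et al., 2021), as is exact fitting with two or more (Bakshi et al., 2019; Goel et al., 2021). Froese and Hertrich (2023) prove NP-hardness in dimension two when the width grows. Matena and Raffel (2022) raise the issue of general position, and Myrisiotis (2026) obtains conditional lower bounds for chains of ReLUs on inputs in general position. All of these reductions construct their inputs.

Hardness of learning under Gaussian inputs is known from lattice assumptions (Song et al., 2021; Diakonikolas et al., 2023). Those results tolerate approximation, but they are not NP-hardness results and they concern a particular distribution.

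The closest precedent is due to Fickus et al. (2014). They reduce Subset Sum to real phase retrieval for any efficiently computable family of $D+1$ vectors in general linear position in $\mathbb R^D$. Our encoding in the signs of $h$ is their idea. The new part of Theorem 1 is to produce such an instance inside an arbitrarily large prescribed dataset, at any width in the stated range, while excluding all other vertices.

The orientation ambiguity (3) is well known in the study of network symmetries (Petzka et al., 2020; Dereich and Kassing, 2022). The spaces $\sum_ja_j\mathcal L$ appear as gated ReLU models (Mishkin et al., 2022) and as images of Jacobians (Karhadkar et al., 2023). Our extra units use the nested chunks of Matena and Raffel (2022). Fitting $d$ examples per hyperplane, as in Theorem 4, goes back to Baum (1988).

## 6 Conclusion

We asked whether a favorable zonotope in general position can make underparameterized ReLU training easy. For sums of ReLUs, the answer is no throughout the range of Theorem 3. In high dimension, it remains no when the second layer is trained.

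We have not settled whether every input is hard for output weights of both signs in low dimension, or for minimizing the loss of a single ReLU when no exact fit exists. It also remains to determine which zonotopes admit efficient training to inverse-polynomial additive error. The geometry of the inputs may still matter for that question.

## A Mathematical Background

Rescaling the inputs does not change which labels can be fit. In Appendices A–C we therefore assume that they have integer coordinates of absolute value at most $H$, where $H\ge1$. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^N$, and $\mathbb R^I$ for the vectors supported on $I$.

### A.1 Consequences of General Position

We use three standard facts.

- An affine function can take arbitrary values on at most $D$ examples, and it is determined by its values on any $D$.
- By Cramer's rule, $\|w\|\le\kappa\max_{i\in I}|w(x_i)|$ whenever $|I|\ge D$, where $\kappa=D\cdot D!\,H^D$.
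- Any $D+1$ examples have an affine dependency $c$, unique up to scale. Its entries are nonzero and can be taken to be integers. A vector on these examples is affine exactly when it is orthogonal to $c$.

**Lemma 1.** *Let $|I|\ge D+1$. If $uw$ agrees with an affine function on $I$ for every $w\in\mathcal L$, then $u$ is constant on $I$.*

*Proof.* Take any $D+1$ examples in $I$, with dependency $c$. Then $uc$ is also a dependency, so it is a multiple of $c$. ∎

**Lemma 2.** *Let $P$ be a disjoint union of sets $P_1,\dots,P_k$ of size $D$, and let $\chi_j$ indicate $P_j\cup\dots\cup P_k$. Then $\sum_j\chi_j\mathcal L=\mathbb R^P$.*

*Proof.* Match the desired values on $P_1,P_2,\dots$ in order. The $j$-th term does not affect earlier sets. ∎

### A.2 Generic Labels

Call a subspace *simple* if it is spanned by integer vectors with entries of absolute value at most $H$. Every sum of spaces $a\mathcal L$ with $a\in\{0,1\}^N$ is simple, as is its restriction to a subset of the examples. By Cramer's rule, the orthogonal complement of a simple subspace is spanned by integer vectors $\nu$ with

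$$\|\nu\|_1\le\Delta:=N\cdot N!\,H^N.\tag{4}$$

**Lemma 3.** *Given rational vectors $y_0,\dots,y_k$ and a rational $\eta>0$, one can compute in polynomial time a rational $\delta\in(0,\eta)$ such that every simple subspace containing $\sum_l\delta^ly_l$ contains every $y_l$.*

*Proof.* After a common rescaling, the $y_l$ are integer vectors. Take $\delta=1/\Lambda$ for an integer $\Lambda$ exceeding both $1/\eta$ and $\Delta\max_l\|y_l\|$. For each $\nu$ as in (4), $\delta$ is a root of the integer polynomial $\sum_l\langle\nu,y_l\rangle z^l$. If this polynomial were nonzero, $\Lambda$ would divide its leading coefficient. All its coefficients are smaller than $\Lambda$ in absolute value, so it is zero. ∎

Our labels will depend affinely on the coefficients of some small affine functions. Choosing these functions *generically* means setting their coefficients to $\delta,\delta^2,\dots$ as in Lemma 3. Any simple subspace containing the resulting labels then contains the entire affine family.

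## B Proof of Theorem 1

### B.1 Reduction to ReLU Optimization

We may move positive factors into the $w_j$, reorder the units, and negate all labels. So assume $v_j\in\{\pm1\}$ and $v_1=v_2=1$.

**Ordering the examples.** Compute a vertex $\alpha_0$ of the $d$-dimensional polytope

$$\Big\{w\in\mathcal L:\ w(x_i)\ge0\text{ for all }i,\ \sum_iw(x_i)=1\Big\}.$$

It vanishes on at least $d$ examples, hence on exactly $d$. Let $B$ consist of $d-1$ of them. Take an affine function that is $0$ on $B$ and $1$ on the remaining one, and add a small positive multiple of it to $\alpha_0$. The result $\alpha_1$ vanishes on $B$ and is positive on all other examples.

The ratios $\alpha_0(x_i)/\alpha_1(x_i)$ for $i\notin B$ are distinct, since otherwise a nonzero function $\alpha_0-\tau\alpha_1$ would vanish on $D$ examples. Sort these examples by their ratios and split them into consecutive sets

$$Z,\ Q,\ C,\ P_3,\dots,P_m,\qquad |Q|=3,\quad|C|=2D-1,\quad|P_j|=D.$$

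Then $|Z|=N-(m+1)D\ge2D$. Put $S=B\cup Q$, so that $|S|=D+1$. Put $P=\bigcup_jP_j$ and $T=Z\cup S\cup C$.

**Reference units.** Choosing $\tau$ between consecutive sets and clearing denominators in $\alpha_0-\tau\alpha_1$ gives affine functions $u_1,\dots,u_m$ with integer coefficients. They vanish on $B$ and change from negative to positive just before $Q,C,P_3,\dots,P_m$, respectively.

For $j\ge3$, replace $u_j$ by $2u_j-1$. It is then nonzero on all examples, and its pattern $\chi_j$ indicates $P_j\cup\dots\cup P_m$.

**Labels.** Index the Partition numbers by $B$. Let $c$ be an integer affine dependency on $S$, and let $M=\kappa\sum_ib_i+1$. Define

$$t_i=\begin{cases}b_i/|c_i|&i\in B,\\ M(u_1-u_2)(x_i)&i\in Q,\\0&i\notin S,\end{cases}\qquad g_i=\begin{cases}0&i\in Z,\\1/2&i\in S,\\1&i\in C\cup P.\end{cases}$$

Note that $t$ is positive on $S$. Set

$$\ell=M(u_1+u_2)+p,\qquad y=g\ell+\tfrac12t+\sum_{j=3}^mv_j\chi_j(u_j+p_j).\tag{5}$$

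Here $p,p_3,\dots,p_m$ are chosen generically with norms below $1/\max_i|c_i|$. Every step takes polynomial time.

### B.2 A Partition Gives a Fit

Suppose $\sum_i\sigma_ib_i=0$. The vector equal to $\sigma_ib_i/c_i$ on $B$ and $0$ on $Q$ is orthogonal to $c$. It therefore extends to an affine function $h'$, and $\|h'\|\le M-1$. The function $h=M(u_1-u_2)+h'$ satisfies $|h|=t$ on $S$. Define

$$w_1=\frac{\ell+h}2=Mu_1+\frac{p+h'}2,\qquad w_2=\frac{\ell-h}2=Mu_2+\frac{p-h'}2.$$

Outside $B$, these have the signs of $u_1$ and $u_2$. On $B$ we have $|\ell|=|p|<t=|h|$, so they have opposite signs.

Thus neither unit is active on $Z$, exactly one is active on $S$, and both are active on $C\cup P$. By (2), their output is $g\ell+t/2$. Taking $w_j=u_j+p_j$ for $j\ge3$ supplies the remaining terms of (5).

### B.3 A Fit Gives a Partition

In the next lemma, all vectors are restricted to $T$.

**Lemma 4.** *Let $\mathcal F\subseteq\{0,1\}^T$ be arbitrary, and let $V=\mathcal L+\sum_{a\in\mathcal F}a\mathcal L$. Suppose that $\dim V\le3D$, $g\mathcal L\subseteq V$ and $t\in V$. Then some affine $h$ satisfies $|h|=t$ on $S$.*

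*Proof.* Each $a\in\mathcal F$ takes some value $\epsilon_Z$ at least $D$ times on $Z$, and some value $\epsilon_C$ at least $D$ times on $C$. Associate with it the vector

$$e=a-\epsilon_Z(1-g)-\epsilon_Cg.$$

Then $e\mathcal L\subseteq V$, and $e$ has at least $D$ zeros in each of $Z$ and $C$. On $S$ we have $e=a-(\epsilon_Z+\epsilon_C)/2$. Its nonzero entries there share one absolute value $\lambda\in\{1/2,1\}$.

*Case 1: some $e$ has at least $D$ nonzero entries.* Consider the map $\mathcal L^3\to V$ given by

$$(q_0,q_1,q)\mapsto(1-g)q_0+gq_1+eq.$$

If an image vanishes on $Z\cup C$, evaluating at the zeros of $e$ gives $q_0=q_1=0$. If it vanishes everywhere, then $q=0$ as well. The map is therefore injective, and it is onto because $\dim V\le3D$.

Since $t\in V$ vanishes on $Z\cup C$, it follows that $t=eq$ for some affine $q$. As $t>0$ on $S$, we have $|e|=\lambda$ throughout $S$. Take $h=\lambda q$.

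*Case 2: every $e$ has fewer than $D$ nonzero entries.* Then $\epsilon_Z=\epsilon_C$ for each $a$, since otherwise $e$ would be nonzero throughout $S$. So $a-e$ is constant, and $e\mathcal L=\mathbb R^{\operatorname{supp}e}$. Hence $V=\mathcal L+\mathbb R^E$, where $E$ is the union of the supports. This space has dimension $\min\{|E|+D,|T|\}$. Since $|T|>3D$, we get $|E|\le2D$.

Every vector in $V$ is affine outside $E$. The vector $t$ vanishes on $(Z\cup C)\setminus E$, which has at least $D$ elements, so it vanishes on all of $T\setminus E$. Thus $S\subseteq E$, and $E$ contains at most $D-1$ other examples.

Both $Z\setminus E$ and $C\setminus E$ then have at least $D$ elements. But $g\in V$ equals $0$ on the first set and $1$ on the second, which no affine function does. This case cannot occur. ∎

Now suppose that a function as in part 2 of the theorem fits $y$, with pattern $A$. Then $y\in V_A$. By Lemmas 2 and 3, $V_A$ contains $g\mathcal L$ and $\mathbb R^P$. By (5), it also contains $t$.

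Restriction to $T$ has kernel $\mathbb R^P$, so the restriction of $V_A$ has dimension at most $(m+1)D-(m-2)D=3D$. Lemma 4 gives an affine $h$ with $|h|=t$ on $S$. Therefore

$$0=\sum_{i\in S}c_ih(x_i)=\sum_{i\in B}\sigma_ib_i+Mz$$

for some signs $\sigma_i$ and some integer $z$. Since $M>\sum_ib_i$, we have $\sum_i\sigma_ib_i=0$. ∎

## C Proof of Theorem 2

### C.1 Random Thresholds

Set

$$k=nD^2,\quad\beta=3kD,\quad q=4k^2,\quad L=7nD^3,\quad m_0=nL,$$

$$R=(2m_0q)^2,\qquad N_0=m_0(R+1)(D+1).$$

Then $L>2\beta+4n$ and $m_0D\le N_0\le R^{3/2}\le(2nD)^{21}$. In particular, $m\ge m_0$.

Choose a linear function $s$ taking distinct even integer values on the examples. The coefficients $2(1,\lambda,\dots,\lambda^{d-1})$ work for some positive integer $\lambda\le dN^2$. Sort the examples by $s$. Let $P$ consist of the last $(m-m_0)D$ examples, and let $T$ be the rest. By hypothesis, $|T|\ge N_0$.

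Divide the first $N_0$ examples into $m_0$ consecutive *blocks*, each made of $R+1$ consecutive *cells* of $D+1$ examples. Independently in each block $r$, choose one of the $R$ gaps between cells uniformly at random. Let the threshold $\tau_r$ be an odd integer in that gap, and let $I_r$ be the cell just after it. The thresholds divide $T$ into *chunks* $C_0,\dots,C_{m_0}$, each with at least $D+1$ examples.

Given patterns $a^1,\dots,a^k$ of single units, put $z_i=(x_i,a^1_i,\dots,a^k_i)$. Call $r$ *good* for these patterns if the following holds: every polynomial of degree at most two that vanishes at the $z_i$ preceding $\tau_r$ in block $r$ also vanishes at the $z_i$ with $i\in I_r$. Otherwise call $r$ *bad*.

**Lemma 5.** *With probability at least $1-2^{-\beta}$, every choice of $k$ patterns has fewer than $\beta$ bad indices.*

*Proof.* Fix the patterns. The polynomials of degree at most two form a space of dimension at most $(D+k)^2\le q$. Those vanishing on the first $1,2,\dots,R+1$ cells of a block form a decreasing chain of subspaces, which drops at most $q$ times. So the indices are bad independently, each with probability at most $q/R$.

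A single unit has at most $2\sum_{i\le d}\binom{N_0-1}{i}\le N_0^D$ patterns on the blocks (Cover, 1965). By a union bound, the failure probability is at most

$$N_0^{kD}\Big(\frac{m_0q}{R}\Big)^\beta\le R^{\beta/2}\Big(\frac1{2\sqrt R}\Big)^\beta=2^{-\beta}.\qquad∎$$

Since $\beta\ge2n$, this event has the probability required by the theorem.

### C.2 Reduction to ReLU Optimization

Let $\Sigma=2\|s\|$, and choose an integer $M$ greater than both $\Sigma\sum_ib_i$ and $2m\kappa\Sigma^2$. Divide $\{1,\dots,m_0\}$ into $n$ *groups* of $L$ consecutive indices.

In the group belonging to $b_i$, let $r'<r''$ be the last two indices, and call the others *regular*. With sums running over the regular indices of this group, define

$$\begin{aligned}
\omega^0_r&=M^r(\tau_{r''}-\tau_{r'})(s-\tau_r)\qquad\text{for regular }r,\\
\omega^0_{r'}&=-\sum_rM^r(\tau_{r''}-\tau_r)(s-\tau_{r'}),\\
\omega^0_{r''}&=\sum_rM^r(\tau_{r'}-\tau_r)(s-\tau_{r''})+b_is.
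\end{aligned}$$

The terms with each power $M^r$ cancel, so the functions in the group sum to $b_is$.

Put $\omega_r=\omega_r^0+p_r$. In each group, $p_{r''}$ is minus the sum of the other $p_r$. Those others are chosen generically for the vector $\frac12\sum_r|\omega_r|$ restricted to $T$, and small enough that all $\|p_r\|<1/m_0!$.

On the examples, the sign vector $g_r$ of $\omega_r$ is $\pm\operatorname{sign}(s-\tau_r)$, regardless of these perturbations. So $\frac12\sum_r|\omega_r|$ depends affinely on them, as Lemma 3 requires. For regular $r$,

$$M^r<|\omega_r(x_i)|\le2\Sigma^2M^r\qquad\text{for all }i.\tag{6}$$

To occupy the other $m-m_0$ units, split $P$ into consecutive sets of size $D$. For each set, take the function $s-\tau$ with $\tau$ an odd integer just before the set, and add a generic perturbation of norm below one. Let $y'$ be the sum of the ReLUs of these functions. It vanishes on $T$. By Lemmas 2 and 3, every simple subspace containing $y'$ contains $\mathbb R^P$.

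Let $K_0=\kappa\sum_r\|\omega_r\|$, and let $\rho$ be a common denominator of the entries of $y'$. Choose an integer $K>\rho\Delta(m+1)K_0$. The labels are

$$y=\tfrac12\sum_{r=1}^{m_0}|\omega_r|+Ky'.$$

All these numbers can be computed in polynomial time.

### C.3 A Partition Gives a Fit

Suppose $\sum_i\sigma_ib_i=0$. For each $r$ in the $i$-th group, use the unit $\sigma_i\omega_r$. By (3), these units output

$$\tfrac12\sum_r|\omega_r|+\tfrac12\sum_i\sigma_ib_is=\tfrac12\sum_r|\omega_r|.$$

The remaining $m-m_0$ units output $Ky'$.

### C.4 A Fit Gives a Partition

Assume the event of Lemma 5. Suppose that $\sum_{j=1}^m\phi(w_j)$ fits $y$, with pattern $A=(a_1,\dots,a_m)$.

**Step 1: At most $m_0$ units are small.** Call a unit *small* if $\|w_j\|\le K_0$, and *large* otherwise. Let $V'$ be the sum of the spaces $a_j\mathcal L$ over the large units. Then $Ky'$ is within distance $(m+1)K_0$ of $V'$ in the maximum norm.

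If $y'\notin V'$, some $\nu\perp V'$ as in (4) has $|\langle\nu,y'\rangle|\ge1/\rho$. This gives $K/\rho\le\Delta(m+1)K_0$, a contradiction. So $y'\in V'$, and hence $\mathbb R^P\subseteq V'$.

It follows that at least $m-m_0$ units are large. It also follows from (1) that the restriction $W$ of $V_A$ to $T$ satisfies

$$\dim W\le(m_0+1)D.\tag{7}$$

From now on, patterns and subspaces are restricted to $T$.

**Step 2: Patterns are constant on chunks, up to $k$ exceptional patterns.** Let $V=\mathcal L+\sum_rg_r\mathcal L$. This is the space of vectors that are affine on each chunk, so $\dim V=(m_0+1)D$. The space $W$ contains $\mathcal L$, and genericity gives

$$(g_r-g_{r''})\mathcal L\subseteq W\qquad\text{for all }r\text{ in the group ending at }r''.\tag{8}$$

Thus $W\cap V$ has codimension at most $nD$ in $V$. By (7), $\dim\big((W+V)/V\big)\le nD$.

Send each $u\in\operatorname{span}(a_1,\dots,a_m)$ to the linear map $\mathcal L\to(W+V)/V$ given by $w\mapsto uw+V$. These maps lie in a space of dimension at most $nD^2=k$. If $u$ is sent to zero, it is constant on each chunk by Lemma 1. We can therefore select $a^1,\dots,a^k$ among the network's patterns so that, for every $j$,

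$$a_j=\sum_{l=1}^kc_{jl}a^l+\xi_j,$$

where $\xi_j$ has a constant value $\xi_j(r)$ on each chunk $C_r$. Fewer than $\beta$ indices are bad for $a^1,\dots,a^k$.

**Step 3: There is no cancellation at a good threshold.** Let $F_r$ be the affine function agreeing with $y$ on $C_r$. Then $\ell_r:=F_r-F_{r-1}$ equals $\pm\omega_r$. Fix a good $r$, and put

$$e_{rj}=\xi_j(r)-\xi_j(r-1),\qquad\hat a_j=\sum_lc_{jl}a^l+\xi_j(r-1).$$

The vector $\hat a_j$ is an affine function of $z_i$. It equals $a_j$ on $C_{r-1}$ and $a_j-e_{rj}$ on $I_r$. The expressions

$$\hat a_j(1-\hat a_j)\qquad\text{and}\qquad\sum_j\hat a_jw_j-F_{r-1}$$

are polynomials of degree at most two in $z_i$ that vanish on $C_{r-1}$. Since $r$ is good, they vanish on $I_r$.

Subtracting the second identity from $\sum_ja_jw_j=F_r$ gives

$$\ell_r=\sum_je_{rj}w_j\tag{9}$$

on $I_r$, and hence everywhere.

The first identity shows that $a_j$ and $a_j-e_{rj}$ are both binary on $I_r$. So $e_{rj}\in\{0,\pm1\}$. Unit $j$ is active throughout $I_r$ if $e_{rj}=1$, and inactive throughout $I_r$ if $e_{rj}=-1$. Every term of (9) is therefore nonnegative on $I_r$, which implies

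$$\|w_j\|\le\kappa\|\omega_r\|\qquad\text{whenever }e_{rj}\ne0.\tag{10}$$

In particular, all these units are small.

**Step 4: One unit is identified in each group.** For a good regular $r$, let

$$J_r=\{j:\ e_{rj}\ne0,\ \|w_j\|\ge M^r/m\}.$$

The terms of (9) outside $J_r$ have total norm below $M^r$, so $J_r$ is nonempty by (6). By (6) and (10), its members have norm at most $2\kappa\Sigma^2M^r<M^{r+1}/m$. The sets $J_r$ are therefore disjoint.

At most $\beta+2n$ of the $m_0$ indices are bad or not regular. Since there are at most $m_0$ small units, at most $\beta+2n$ of the sets $J_r$ have more than one element. As $L>2\beta+4n$, every group contains a good regular $r$ with $J_r=\{j\}$ for some $j$.

For this pair, $\|\ell_r-e_{rj}w_j\|<M^r$. By (6), $e_{rj}w_j$ has the same strict signs as $\ell_r$. Thus $2a_j-1=\pm g_r$, and $g_r\mathcal L\subseteq W$. By (8), this inclusion holds for the whole group. Hence $V\subseteq W$, and (7) gives $W=V$.

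**Step 5: All small units are identified.** Since $W=V$, Lemma 1 shows that every $a_j$ is constant on each chunk. A unit active on a chunk satisfies $0<w_j\le y$ there, so it is small. We may thus discard the large units when working on $T$.

Because $\dim W=(m_0+1)D$, exactly $m_0$ units remain, and their patterns together with the constant vector are linearly independent. Let $E_{rj}\in\{0,\pm1\}$ be the change in $a_j$ from $C_{r-1}$ to $C_r$. The square matrix $E$ is invertible, and $\ell_r=\sum_jE_{rj}w_j$ for every $r$.

Let $\ell_r^0=\pm\omega_r^0$ be the unperturbed version of $\ell_r$, and define $w^0=E^{-1}\ell^0$. Each $(\det E)w_j^0$ is an affine function of $s$ with integer coefficients. The cofactors of $E$ have absolute value at most $(m_0-1)!$, so

$$\|(\det E)(w_j-w_j^0)\|<1.$$

If $w_j^0\ne0$, then $w_j$ and $w_j^0$ have the same sign on all examples except possibly one where $w_j^0$ vanishes. The sign of $w_j^0$ is monotone in $s$, and $a_j$ is constant on chunks of size at least two. So column $j$ of $E$ has at most one nonzero entry.

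Each $\ell_r^0$ is nonzero, so each row of $E$ has a nonzero entry in such a column. With $m_0$ rows and $m_0$ columns, $E$ must be a signed permutation matrix. After reordering, $w_r=\epsilon_r\omega_r$ for some signs $\epsilon_r$.

**Step 6: The orientations solve Partition.** By (3), fitting the labels on $T$ requires $\sum_r\epsilon_r\omega_r=0$. The function $\sum_r\epsilon_r\omega_r^0$ is then integer-valued on the examples and has norm below one, so it is zero.

Its coefficient of $s$ is congruent modulo $M$ to $\sum_i\sigma_ib_i$, where $\sigma_i$ is the sign $\epsilon_{r''}$ of the last unit in the $i$-th group. Since $M>\sum_ib_i$, we conclude that $\sum_i\sigma_ib_i=0$. ∎

## D Proof of Theorem 4

Write $x^{(1)},\dots,x^{(d)}$ for the coordinates of $x$. For $k=1,\dots,\lceil N/d\rceil$, define

$$\alpha_k(x)=x^{(d)}-2kx^{(1)}+k^2,\qquad G_k=\{x:\ \alpha_k(x)=0,\ |x^{(1)}-k|<1/4\}.$$

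For $x\in G_l$ with $l\ne k$, we have $\alpha_k(x)=(l-k)(2x^{(1)}-l-k)>0$.

Choose $N$ examples one at a time, with at most $d$ in each $G_k$. Each new example avoids the affine hulls of all sets of at most $d$ earlier ones. None of these hulls contains the current $G_k$, since its hyperplane holds at most $d-1$ earlier examples. There are at most $N^d$ hulls, so a grid with $N^d+1$ values per free coordinate contains a valid choice. The resulting inputs are in general position and have polynomial bit length.

Given nonnegative targets on the examples in $G_k$, interpolate them by an affine function $p$. For large $\Lambda$, the unit $\phi(p-\Lambda\alpha_k)$ matches these targets and vanishes on all other examples.

If all output weights are positive, a fit therefore exists exactly when $y\ge0$. The case of all negative weights is symmetric.

Otherwise, let $m_+$ be the number of positive weights. Use one unit of each sign to represent the affine function $w_0=\Lambda'(x^{(1)}-m_++1/2)$. For large $\Lambda'$, the residual $y-w_0$ is nonnegative on the examples in $G_k$ for $k<m_+$, and nonpositive for $k\ge m_+$. Fit the former sets with positive units and the latter with negative units. There are enough of each because $m\ge\lceil N/d\rceil+2$, and unused units are set to zero. All these weights can be computed in polynomial time. ∎
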